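# The price of a narrow tube in support vector regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ε-tube that fits the data need not be centered on the function that generated them. We determine how much computation it takes to recover that function under an arbitrary input distribution. Suppose the responses lie within ε of an unknown linear function on $\mathbb R^d$, either always (a hard tube) or with probability above one half at each input (a soft tube). The goal is to predict the function within $C\varepsilon$ on all but a fraction $\eta$ of the inputs. Put $\Lambda=C/(2-C)$ for hard tubes and $\Lambda=C$ for soft tubes, and let $k$ be the degree at which the Chebyshev polynomial $T_k(\Lambda)$ reaches $1/\eta$. We show that time $d^{O(k)}$ suffices and that statistical query algorithms need $d^{\Omega(k)}$, up to a logarithmic factor in the exponent as $C\to1$. Thus hard tubes have a computational threshold at exactly $C=2$, and any positive rate of outliers makes every constant $C>1$ cost $d^{\Theta(\log(1/\eta))}$. Reductions from random constraint satisfaction give superpolynomial hardness for arbitrary algorithms. The upper bound is attained by separating overestimates from underestimates with a surface of degree $k$.

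*Keywords:* Support vector machines; Kernel methods; Robust regression; Statistical queries; Chebyshev polynomials

## 1. Introduction

Support vector regression (SVR) fits a tube of half-width ε to the data [26]. Bi and Bennett [4] showed that this is a classification problem. They shift the responses up and down by ε and separate the two copies, using convex hulls for a hard tube and reduced convex hulls for a soft one. Their generalization bound concerns the chance that a new *response* leaves the tube. They close by asking whether other classification methods can be carried over to regression.

A user of regression usually wants the function behind the responses, and so we ask how well the *center* of the tube can be found. Two tubes around the same data can have centers $2\varepsilon$ apart, and outliers can make matters much worse. We show that the center can nevertheless be found to within almost ε, and we identify the cost. The kernel of [4] in the augmented space is $K(\mathbf x,\tilde{\mathbf x})+y\tilde y$, which is linear in the response. Raising it to a power $k$ buys accuracy, and our lower bounds show that this is essentially the best use of the time.

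Let us recall what is known. Bounded noise with random outliers was studied for univariate polynomials by Arora and Khot [3] and by Guruswami and Zuckerman [15]. Kane, Karmalkar and Price [17] reached the factor 2 for every outlier rate below one half. These results use particular input distributions. For arbitrary inputs, Diakonikolas, Park and Tzamos [12] treated $\varepsilon=0$, and Chen, Koehler, Moitra and Yau [8] bounded the mean squared error under noise. A mean squared error of order $\varepsilon^2$ gives only a factor $C$ of order $\eta^{-1/2}$. Amortila, Cao and Krishnamurthy [2] showed that such amplification is statistically avoidable in misspecified regression, using a min-max estimator with no running time guarantee. Statistical query lower bounds are known for halfspaces with Massart noise [11] and for parameter estimation with Gaussian inputs and contaminated responses [10]. To our knowledge the relation between width, coverage and time was not known, even without outliers.

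The main results are as follows.

- For every $C>1$, the center of a hard or soft tube can be learned in quasi-polynomial time under every input distribution. The same is true if only the conditional mean of the response lies in the tube. The algorithms work online and with any kernel.
- The exponent is optimal for statistical query algorithms. It is tight up to an absolute constant for $C\ge 5/4$, and up to a factor $\log(1/(C-1))$ for smaller $C$.
- Under standard assumptions on random constraint satisfaction, no algorithm polynomial in $d$ and $1/\eta$ beats the factor 2 for hard tubes or achieves any constant factor for soft tubes.
- For Gaussian noise with contaminated responses, Huber's minimax bias is attained within any fixed factor $1+\alpha$, in polynomial time and for adversarial inputs. This removes a factor $\sqrt{\log(1/\rho)}$ from the Gaussian case of [8].

Section 2 states the main theorem. Section 3 sets up the classification problem, and Sections 4 and 5 give the algorithms. Sections 6 and 7 prove the lower bounds. Section 8 draws two consequences, and the last section lists what remains open.

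## 2. When can the center of a tube be found?

Let $\|\mathbf x\|\le1$ and $f(\mathbf x)=\mathbf w'\mathbf x$, where $\|\mathbf w\|\le R$ and $0<\varepsilon\le R$. An intercept is modeled by a constant coordinate. Examples $(\mathbf x,y)$ are drawn independently, and the law of $\mathbf x$ is arbitrary.

**Definition 1** (Tube models). The data satisfy

- the *hard* model (H) if $|y-f(\mathbf x)|\le\varepsilon$ always;
- the *soft* model (S) if $\Pr(|y-f(\mathbf x)|>\varepsilon\mid\mathbf x)\le\rho$ for every $\mathbf x$, where $0<\rho<1/2$;
- the *mean* model (M) if $|y|\le R$ and $|\mathbb E[y\mid \mathbf x]-f(\mathbf x)|\le\varepsilon$ for every $\mathbf x$.

An algorithm *$(C,\eta)$-learns* a model if, with probability at least $2/3$, it returns a function $g$ with $\Pr(|g(\mathbf x)-f(\mathbf x)|>C\varepsilon)\le\eta$. The function $g$ need not be linear.

Time counts arithmetic operations and kernel evaluations. A *statistical query* (SQ) algorithm [18] sees no examples. It submits functions of $(\mathbf x,y)$ with values in $[-1,1]$ and receives their expectations to within a tolerance $\tau$.

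Two cases are immediate. No $C<1$ is possible, since $y\equiv0$ is consistent with both $f\equiv\varepsilon$ and $f\equiv-\varepsilon$. In (H), the factor $C=2$ takes polynomial time. Indeed, any hard ε-tube about $O((d/\eta)\log(1/\eta))$ examples contains all but $\eta$ of the distribution [6], and the linear program of [4] finds one.

For the remaining cases set

$$
\Lambda=\begin{cases}C/(2-C)&\text{in (H)},\ 1<C<2,\\ C&\text{in (S) and (M)},\ C>1,\end{cases}
\qquad
\kappa=\frac{\ln(2/\eta)}{\operatorname{arccosh}\Lambda}. \tag{1}
$$

Let $\gamma$ be the minimum of $\Lambda-1$, $1/\Lambda$ and, in (S), of $\rho$ and $1-2\rho$. Note that $\gamma<0.62$.

**Theorem 2** (Width, coverage and time). *There is an absolute constant $c_0$ such that the following hold in each model whenever $\eta\le\gamma^{c_0}$.*

(a) *In dimension $d\ge2$, models* (H) *and* (S) *can be $(C,\eta)$-learned in time $d^{O(\kappa)}\operatorname{poly}(1/\eta,\log(R/\varepsilon))$, and model* (M) *in time $d^{O(\kappa)}\operatorname{poly}(1/\eta,R/\varepsilon)$. In the feature space of any kernel, all three can be learned in time $(R/(\gamma\varepsilon))^{O(\kappa)}$.*

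(b) *Let $d\ge(\ln(1/\eta)/\gamma)^{c_0\ln(2\Lambda)}$ and $R/\varepsilon=d$. An SQ algorithm that $(C,\eta)$-learns with $q$ queries of tolerance $\tau$ has*

$$
q/\tau^2\ \ge\ \tfrac1{54}\,d^{\,\Omega(\kappa')},\qquad \kappa'=\frac{\kappa}{\ln\left(3+1/(\Lambda-1)\right)} .
$$

All implied constants are absolute. Table 1 shows the result for fixed $C$ and $\rho$, together with Corollary 10.

*Table 1. Statistical query complexity as $\eta\to0$, with $R/\varepsilon$ polynomial in $d$.*

| Factor | Hard tube | Soft or mean tube |
|---|---|---|
| $C<1$ | impossible | impossible |
| $C=1$ | at least $d^{\Omega(1/\eta^2)}$ | at least $d^{\Omega(1/\eta^2)}$ |
| $1<C<2$ | $d^{\Theta(\log(1/\eta))}$ | $d^{\Theta(\log(1/\eta))}$ |
| $C\ge2$ | polynomial time (by linear programming) | $d^{\Theta(\log(1/\eta)/\log C)}$ |

## 3. Separating overestimates from underestimates

We clip every response to $[-R,R]$, which preserves the three models. We may assume $C\varepsilon<R$, since otherwise $g\equiv0$ succeeds.

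A trial value $g\in[-R,R]$ at $\mathbf x$ has the unobserved residual $u=f(\mathbf x)-g$. We give the point $(\mathbf x,g)$ the label $s=\psi(y-g)$, where $\psi$ is odd, nondecreasing and bounded by 1. Write $\mu=\mathbb E[s\mid\mathbf x]$. The algorithms use only the following condition, in which $0<r_0<r_1\le R$ and $0<a,b\le1$:

$$
\begin{aligned}
|\mu|&\le a&&\text{if } |u|\le r_0,\\
\mu\operatorname{sgn}u&\ge0&&\text{if } |u|>r_0,\\
\mu\operatorname{sgn}u&\ge b&&\text{if } |u|>r_1.
\end{aligned}\tag{2}
$$

**Lemma 3** (Labels for the three models). *Condition* (2) *holds with $r_1=C\varepsilon$ and the following choices. In each case $r_1/r_0=\Lambda$.*

| Model | $\psi(v)$ for $v\in[-2R,2R]$ | $r_0$ | $a$ | $b$ |
|---|---|---|---|---|
| (H) | $\operatorname{sgn}v$ if $\lvert v\rvert>(C-1)\varepsilon$, else $0$ | $(2-C)\varepsilon$ | $1$ | $1$ |
| (S) | $\operatorname{sgn}v$ | $\varepsilon$ | $1$ | $1-2\rho$ |
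| (M) | $v/(2R)$ | $\varepsilon$ | $\varepsilon/R$ | $(C-1)\varepsilon/(2R)$ |

**Proof.** By symmetry take $u\ge0$. In (H) we have $y-g\ge u-\varepsilon$. This exceeds $-(C-1)\varepsilon$ when $u>r_0$, and exceeds $(C-1)\varepsilon$ when $u>r_1$. In (S), if $u>\varepsilon$ then $s=1$ with probability at least $1-\rho$. In (M) we have $|2R\mu-u|\le\varepsilon$. □

The algorithms run for $\ell$ rounds. In round $t$ they hold a continuous classifier $Q_t(\mathbf x,g)$, meant to be positive at underestimates, and they predict a point on its decision surface.

**Prediction rule.** If $Q_t(\mathbf x_t,R)\ge0$, take $g_t=R$. Otherwise, if $Q_t(\mathbf x_t,-R)\le0$, take $g_t=-R$. Otherwise find $g_t$ with $|Q_t(\mathbf x_t,g_t)|\le1/\ell$ by bisection.

Whatever the response, the label $s_t=\psi(y_t-g_t)$ then satisfies

$$
s_tQ_t(\mathbf x_t,g_t)\le1/\ell. \tag{3}
$$

This rule is the defensive forecasting of Vovk, Takemura and Shafer [27]; see [24] for its use with quantiles. Put $u_t=f(\mathbf x_t)-g_t$, and call round $t$ a *miss* if $|u_t|>r_1$. Our bounds on misses allow adaptively chosen inputs, provided (2) holds for the conditional mean $\mu_t$ of $s_t$ given $\mathbf x_t$ and the past.

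We first check that the difficulty in Theorem 2 is purely computational.

**Proposition 4** (Polynomially many examples suffice). *Let $\Delta=(r_1-r_0)/3$. Under* (2), *an algorithm with unrestricted running time has at most $\bigl(1+\sqrt{2\ell d\ln(1+2R/\Delta)}\bigr)/b$ expected misses.*

**Proof.** Take a $\Delta$-net $W$ of the ball of radius $R$, of size at most $(1+2R/\Delta)^d$. Let $P$ be odd, continuous and nondecreasing, equal to 0 on $[0,r_0+\Delta]$ and to 1 beyond $r_1-\Delta$. Run exponential weights on $W$ with gains $s_tP(\tilde{\mathbf w}'\mathbf x_t-g_t)$, and let $Q_t$ be the weighted average of the functions $P(\tilde{\mathbf w}'\mathbf x-g)$. By (3) and the standard regret bound, every $\tilde{\mathbf w}$ has total gain at most $1+\sqrt{2\ell\ln|W|}$. By (2), the net point nearest to $\mathbf w$ has nonnegative expected gain in every round, and at least $b$ in a miss. □

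## 4. Kernelizing the separating surface

Let $k$ be odd. On the augmented space we use the kernel

$$
K_k\bigl((\mathbf x,g),(\tilde{\mathbf x},\tilde g)\bigr)=\bigl(1+\mathbf x'\tilde{\mathbf x}+g\tilde g/R^2\bigr)^k, \tag{4}
$$

where $\mathbf x'\tilde{\mathbf x}$ may itself be a kernel. Its feature map is $\Phi=\bigl(\binom ki^{1/2}(\mathbf x,g/R)^{\otimes i}\bigr)_{i=0}^k$, and $\|\Phi\|^2\le3^k$. Write $\Lambda=r_1/r_0$ and

$$
\Lambda_k=T_k(\Lambda)=\cosh(k\operatorname{arccosh}\Lambda).
$$

The ramp $P$ of Proposition 4 is not a linear function of $\Phi$, but a Chebyshev polynomial is. It stays bounded where the labels are unreliable and grows quickly where they are reliable.

**Lemma 5** (The Chebyshev separator). *There is a vector $\mathbf v$ with $\|\mathbf v\|\le V:=(4R/r_0)^k$ such that $z:=\mathbf v'\Phi(\mathbf x,g)$ equals $T_k(u/r_0)$. Under* (2),

$$
\begin{aligned}
&\mu z\ge-a,&&|z|\le\Lambda_k&&\text{if }|u|\le r_1,\\
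&\mu z\ge b|z|,&&|z|\ge\Lambda_k(|u|/r_1)^k&&\text{if }|u|>r_1.
\end{aligned}\tag{5}
$$

**Proof.** The number $u/r_0$ is the inner product of $(\mathbf x,g/R)$ with $(\mathbf w,-R)/r_0$, a vector of norm at most $\xi=\sqrt2R/r_0$. Expanding $T_k(v)=\sum_ic_iv^i$ gives $\mathbf v$, with

$$
\|\mathbf v\|\le\sum_i|c_i|\xi^i=|T_k(\xi\sqrt{-1})|\le\bigl(\xi+\sqrt{\xi^2+1}\bigr)^k\le V.
$$

The polynomial $T_k$ is odd, bounded by 1 on $[-1,1]$, and positive and increasing on $[1,\infty)$. Its roots are real, symmetric and inside $(-1,1)$, so $T_k(v)/v^k$ is nondecreasing on $[1,\infty)$. These facts and (2) give (5). □

**Algorithm 1.** Perceptron on the decision surface

> Start with $Q_1=0$. For $t=1,\dots,\ell$:
> 1. Predict $g_t$ by the prediction rule and compute $s_t=\psi(y_t-g_t)$.
> 2. Set $Q_{t+1}=Q_t+s_tK_k\bigl((\mathbf x_t,g_t),\cdot\bigr)$.

This is the kernel method of [27] with our labels and kernel. Polynomial tests of a predictor also appear in low-degree multicalibration [14], and Chebyshev amplification is familiar from [19, 22]. The new step is to test against $T_k$ of the unknown residual.

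**Theorem 6** (Recovering the center in feature space). *Under* (2), *if $\ell\ge(10R/r_0)^{2k}/a^2$, Algorithm* 1 *satisfies*

$$
\frac1\ell\sum_{t=1}^\ell\mathbb E\Bigl[(|u_t|/r_1)^k\,\mathbf 1\{|u_t|>r_1\}\Bigr]\le\frac{2a}{b\Lambda_k}.
$$

**Proof.** Let $\boldsymbol\theta_t=\sum_{i\le t}s_i\Phi(\mathbf x_i,g_i)$, so that $Q_t=\boldsymbol\theta_{t-1}'\Phi$. By (3), each round adds at most $3^k+2/\ell$ to $\|\boldsymbol\theta_t\|^2$. With $z_t=T_k(u_t/r_0)$ it follows that

$$
\sum_ts_tz_t=\mathbf v'\boldsymbol\theta_\ell\le V\sqrt{2\cdot3^k\ell}\le(10R/r_0)^k\sqrt\ell\le a\ell .
$$

The value $z_t$ is determined before $y_t$ is drawn, so $\mathbb E\sum_t\mu_tz_t\le a\ell$. Now apply (5). □

Algorithm 1 has an SQ version in dimension $d$. Replace each update $s_t\Phi$ by its expectation, estimated coordinatewise with tolerance $(2dR/r_0)^{-O(k)}$. The same proof applies, with a change in the constants. Thus the two parts of Theorem 2 meet within the SQ model.

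## 5. The second-order algorithm

Theorem 6 pays a power of $R/\varepsilon$. In finite dimension this can be avoided by the second-order perceptron of Cesa-Bianchi, Conconi and Gentile [7], once the influence of each point is capped. The cap serves the same purpose as the reduction of the convex hulls in [4].

The features lie in a space of dimension $N=\binom{d+k+1}{k}\le(d+2)^k$. For $0<\delta<1$ put

$$
L=N\ln(1+\ell\,3^kV^2)+2+2\ln(1/\delta),\qquad h^*=b^2/(36L).
$$

**Algorithm 2.** Capped second-order perceptron

> Start with $\mathbf A_0=V^{-2}\mathbf I$ and $\mathbf m_0=0$, and write $\boldsymbol\theta_t=\mathbf A_t^{-1}\mathbf m_t$. For $t=1,\dots,\ell$:
> 1. Predict $g_t$ using $Q_t=\boldsymbol\theta_{t-1}'\Phi$, and let $\Phi_t=\Phi(\mathbf x_t,g_t)$.
> 2. Take the largest $\omega_t\le1$ for which $h_t:=\omega_t^2\,\Phi_t'\mathbf A_{t-1}^{-1}\Phi_t\le h^*$.
> 3. Set $\mathbf A_t=\mathbf A_{t-1}+\omega_t^2\Phi_t\Phi_t'$ and $\mathbf m_t=\mathbf m_{t-1}+\omega_ts_t\Phi_t$.

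**Theorem 7** (Logarithmic dependence on the range). *Assume* (2) *and $\ell\ge L\Lambda_k^2/(4a^2)$. With probability at least $1-\delta$, the number of misses of Algorithm* 2 *is at most*

$$
\frac{16a\ell}{b\Lambda_k}+\frac{72L^2}{b^2}.
$$

**Proof.** First we count the capped rounds. We have

$$
\sum_t\ln(1+h_t)=\ln\det(V^2\mathbf A_\ell)\le N\ln(1+\ell\,3^kV^2)\le L-2 .
$$

A round with $\omega_t<1$ contributes $\ln(1+h^*)\ge h^*/2$. Hence there are at most $72L^2/b^2$ such rounds.

Next we locate the separator. Write $\|\mathbf p\|_{\mathbf A}^2=\mathbf p'\mathbf A\mathbf p$, and let $\Psi_t=\|\boldsymbol\theta_t\|^2_{\mathbf A_t}$ and $p_t=\omega_tQ_t(\mathbf x_t,g_t)$. The Sherman–Morrison formula and (3) give

$$
\Psi_t-\Psi_{t-1}=\frac{s_t^2h_t+2s_tp_t-p_t^2}{1+h_t}\le\ln(1+h_t)+\frac2\ell ,
$$

so $\Psi_t\le L$. Put $c=L/(4a\ell)$, which is at most $a/\Lambda_k^2\le1$. Define

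$$
X_t=c\,\omega_tz_t,\qquad G_t=\sum_{i\le t}(2s_iX_i-X_i^2).
$$

Expanding the square yields

$$
\|c\mathbf v-\boldsymbol\theta_t\|_{\mathbf A_t}^2=c^2V^{-2}\|\mathbf v\|^2+\Psi_t-G_t\le2L-G_t. \tag{6}
$$

In particular $G_t\le2L$. Moreover, if $G_{t-1}\ge-2L$, then $\|c\mathbf v\|_{\mathbf A_{t-1}}\le3\sqrt L$. In that case Cauchy–Schwarz gives $|X_t|\le3\sqrt{Lh^*}=b/2$.

Finally we bound the misses. Conditionally on $\mathbf x_t$ and the past, Hoeffding's lemma gives

$$
\mathbb E\exp(-s_tX_t+X_t^2/2)\le\exp(-\mu_tX_t+X_t^2).
$$

By (5), the exponent on the right is at most $ca+c^2\Lambda_k^2\le2ca$ if round $t$ is not a miss. If it is a miss and $|X_t|\le b/2$, the exponent is at most $-b|X_t|/2$. Therefore

$$
M_t=\exp\Bigl(-\frac{G_t}2+\frac b2\sum_{\text{misses }i\le t}|X_i|-2cat\Bigr),
$$

stopped when $G_t$ first falls below $-2L$, is a nonnegative supermartingale with $M_0=1$. With probability at least $1-e^{-L/2}\ge1-\delta$ it stays below $e^{L/2}$.

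Since $2ca\ell=L/2$, stopping would force $M_t>e^{L/2}$. So on this event the process never stops, and

$$
\frac b2\sum_{\text{misses}}|X_t|\le L+\frac{G_\ell}2\le2L .
$$

Each uncapped miss has $|X_t|\ge c\Lambda_k$. There are thus at most $4L/(bc\Lambda_k)=16a\ell/(b\Lambda_k)$ of them. □

**Proof of Theorem 2(a).** Use Lemma 3, in which $a/b\le2/\gamma$. Let $k$ be the least odd integer with $\Lambda_k\ge144a/(b\eta)$. Then $k=O(\kappa)$. Also $\Lambda_k=\operatorname{poly}(1/\eta)$, because $\Lambda_{k}\le4\Lambda^2\Lambda_{k-2}$ for $k\ge3$ and $\Lambda\le1/\gamma$.

Take $\delta=\eta/9$. By Theorem 7, the expected fraction of misses is at most $\eta/3$ for some $\ell$ polynomial in $N$, $1/\eta$, $1/a$, $1/b$ and $\log(R/r_0)$. For a general kernel use Theorem 6 instead, noting that $r_0\ge\gamma\varepsilon$. In both cases $Q_t(\mathbf x,\cdot)$ is a polynomial of degree at most $k$, and bisection takes $O(k+\log(\ell+\|\boldsymbol\theta_{t-1}\|))$ steps.

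Return the prediction rule of a uniformly random round. Its expected error is at most $\eta/3$, and Markov's inequality completes the proof. □

## 6. Constructing tubes that hide their center

The lower bounds place a large value of $f$ on a rare set of inputs that low-order statistics cannot see. Diakonikolas and Kane [11] hid a rare set in a similar spirit for halfspaces. We work on the cube $\{\pm1\}^n$. Densities are taken with respect to the uniform law, and $\bar z$ denotes the average coordinate of $\mathbf z$.

### 6.1. From one pattern to many instances

**Definition 8** (Pattern). An *$(n,e,m,\pi)$-pattern* consists of a polynomial $F$ of degree at most $e$ on $\{\pm1\}^n$ and a random pair $(\mathbf z,y)$, where $n\ge\max(m,3)$, such that:

1. The pair satisfies the tube model about $F$ with $\varepsilon=1$, and $\Pr(F(\mathbf z)>C)\ge\pi$.
2. The response $y$ takes finitely many values and has a symmetric law.
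3. The density $\nu_y$ of $\mathbf z$ given $y$ is at most 4, and its Fourier coefficients vanish on all sets of size $1,\dots,m-1$.
4. Both $|y|$ and the sum of the absolute coefficients of $F$ are at most $5\cdot2^e$.

The next lemma is the orthogonality argument of [5], applied to the set system of [23].

**Lemma 9** (Hiding a pattern). *Suppose a pattern exists, $\eta<\pi/2$ and $d\ge(4n)^{2e}$. Then every SQ algorithm that $(C,\eta)$-learns the model with $R/\varepsilon=d$ has $q/\tau^2\ge d^{m/(2e)}/54$.*

**Proof.** Choose a prime $p$ between $d^{1/(2e)}$ and $2d^{1/(2e)}$. Then $p\ge n$ and $(np+1)^e\le d$. Let $\boldsymbol\xi$ be a sign vector indexed by $\{1,\dots,n\}\times\mathbb F_p$, and let $\mathbf x=(1,\boldsymbol\xi)^{\otimes e}/\sqrt d$, padded with zeros.

Let $S$ range over the graphs on $\{1,\dots,n\}$ of the $p^m$ polynomials of degree less than $m$ over $\mathbb F_p$. Distinct graphs share fewer than $m$ points. The function $f_S=F(\boldsymbol\xi_S)$ is linear in $\mathbf x$, with norm at most $5\cdot2^e\sqrt d\le d$.

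In the instance $(S,\sigma)$, where $\sigma=\pm1$, the pair $(\boldsymbol\xi_S,\sigma y)$ follows the pattern and the other coordinates are independent and uniform. Its target is $\sigma f_S$. In the *null* law, $\boldsymbol\xi$ is uniform and independent of $y$. By symmetry of $y$, the instance has density $1+\phi_{S,\sigma}$ with respect to the null law, where $\phi_{S,\sigma}=\nu_{\sigma y}(\boldsymbol\xi_S)-1$.

For fixed $y$, the function $\phi_{S,\sigma}$ involves only characters of subsets of $S$ of size at least $m$. For fixed $\sigma$ these functions are therefore orthogonal, and their norms are at most 3. By Bessel's inequality, the expectation of a query differs from its null value by more than $\tau$ for at most $9/\tau^2$ sets $S$.

Fix the coins of the algorithm and answer every query by its null value. These answers are legal for all but a fraction $9q/(\tau^2p^m)$ of the instances, and they produce a single function $g$. The instances $(S,1)$ and $(S,-1)$ have the same input law. Where $f_S>C$, the value of $g$ cannot be within $C$ of both $f_S$ and $-f_S$. The two errors thus sum to at least $\pi>2\eta$, so $g$ fails on one of the two instances. Averaging over instances and coins gives $2/3\le1/2+9q/(\tau^2p^m)$. □

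For $j\ge200$ let $B=\{\mathbf z\in\{\pm1\}^j:|\bar z|>1/2\}$. Its measure is at most $2\exp(-j/8)$. Lemma A.1 in the appendix gives, for each $B'\subseteq B$, a density $\nu[B']$ with three properties: it vanishes on $B'$, it lies in $[1/2,4]$ elsewhere, and its Fourier coefficients vanish on nonempty sets of size at most $j/100$.

### 6.2. Hard tubes

Let $0<\beta<1$, and let $y=\pm\beta$ with equal probabilities. Suppose $F$ takes values in $[\beta-1,\beta+1]$. The response $\beta$ is then in the tube at every point, and we let $\nu_\beta$ be uniform. The response $-\beta$ is in the tube wherever $F\le1-\beta$, so $\nu_{-\beta}$ must be supported there.

*Pattern I, for $5/4\le C<2$.* Take $n=j$ and $\beta=C/2$. Let $e$ be the least even integer with $2^{-e}\le1-\beta$, and put

$$
F=\beta-1+2\bar z^{\,e},\qquad \nu_{-\beta}=\nu[B].
$$

Off $B$ we have $F\le1-\beta$. At the all-ones point, $F=1+\beta>C$. This is a pattern with $m>j/100$ and $\pi=2^{-j-1}$. Since $1/(1-\beta)=\Lambda+1$ and $\Lambda\ge5/3$, we have $e=O(\operatorname{arccosh}\Lambda)$.

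*Pattern II, for $1<C<5/4$.* Let $r$ be the largest even integer with $r^2(C-1)<1$, and let $\beta=1/r^2$. Split $n=jr$ coordinates into $j$ blocks of size $r$, with averages $\bar z_1,\dots,\bar z_j$. Let $\chi_i$ be $(-1)^{r/2}$ times the product of the coordinates in block $i$. Put

$$
F=1+\beta-\frac2j\sum_{i=1}^j\bar z_i^{\,2},\qquad \nu_{-\beta}(\mathbf z)=\nu[B]\,(\chi_1,\dots,\chi_j).
$$

If $\chi_i=-1$, then block $i$ is unbalanced, so $\bar z_i^{\,2}\ge4/r^2$. On the support of $\nu_{-\beta}$ this happens in at least $j/4$ blocks, and hence $F\le1-\beta$.

If all blocks are balanced, then $F=1+\beta>C$. A uniform block is balanced with probability at least $1/\sqrt{2r}\ge1/r$. Every nonconstant character in $\nu_{-\beta}$ contains more than $j/100$ whole blocks. This is a pattern with $e=2$, $m>jr/100$ and $\pi=r^{-j}/2$. It also serves for (S) and (M), since a hard tube satisfies both.

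### 6.3. Soft and mean tubes

*Pattern III, for* (S) *with $C\ge5/4$.* Take $n=j$. Let $e$ be the least odd integer with $2^e>C$, and put $F=(2\bar z)^e$. Then $|F|>1$ exactly on $B$. The set $Y=F(B)$ is symmetric and has at most $j+1$ elements, each of magnitude at most $4C$.

Let $y=0$ with probability $1-\rho/16$, and otherwise let $y$ be uniform on $Y$. Put

$$
\nu_0=\nu[B],\qquad \nu_y=\nu\bigl[\{\mathbf z\in B:F(\mathbf z)\ne y\}\bigr]\quad(y\in Y).
$$

On $B$ the only possible response is $F(\mathbf z)$. Off $B$ the response 0 is in the tube, and the odds against it are at most

$$
\frac{4\rho/16}{(1-\rho/16)/2}\le\rho .
$$

The all-ones point has probability at least $2^{-j}\rho/(32(j+1))$. This is a pattern with $m>j/100$, $\pi=\rho4^{-j}$ and $e=O(\operatorname{arccosh}\Lambda)$.

*Pattern IV, for* (M) *with $C\ge5/4$.* Build Pattern III for the factor $2C$, with $\rho=1/(8C)$. The responses are at most $8C$ in magnitude. Hence $|\mathbb E[y\mid\mathbf z]|\le1$ off $B$, and $|\mathbb E[y\mid\mathbf z]-F|\le2$ everywhere. Now halve $F$ and $y$.

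**Proof of Theorem 2(b).** In the relevant pattern take the largest $j$ with $\pi>2\eta$. For a large enough $c_0$, the hypotheses give $j\ge200$ and $d\ge(4n)^{2e}$.

In Patterns I, III and IV we have $j=\Omega(\ln(1/\eta))$, so $m/e=\Omega(\kappa)$. In Pattern II we have $j=\Omega(\ln(1/\eta)/\ln r)$. There both $r$ and $1/\operatorname{arccosh}\Lambda$ are of order $(\Lambda-1)^{-1/2}$, so $m/e=\Omega(\kappa')$. Apply Lemma 9. □

**Corollary 10** (No widening). *For small $\eta$ and $d\ge\eta^{-8}$, an SQ algorithm that $(1,\eta)$-learns hard tubes with $R/\varepsilon=d$ has $q/\tau^2\ge d^{\Omega(1/\eta^2)}$.*

**Proof.** Use the construction of Pattern II with one block and $\nu_{-\beta}=1-\chi_1$. Then $n=m=r$, $e=2$ and $\pi=1/(2\sqrt{2r})$. Take the largest even $r<1/(32\eta^2)$ and apply Lemma 9. □

## 7. Analyzing arbitrary algorithms

We now leave the SQ model, following the method of Daniely and Shalev-Shwartz [9]. A random *constraint* is a tuple of $m$ independent uniform literals on $n$ variables. We use two problems.

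- *Random $m$-SAT.* Accept every satisfiable formula, and reject a formula whose clauses are random constraints.
- *Noisy $m$-XOR.* Each random constraint comes with a sign. Accept if each sign independently equals, with probability $3/4$, the product of the literals under a hidden assignment. Reject if the signs are independent and uniform.

Each answer must be correct with probability 0.9. The known polynomial-time algorithms need about $n^{m/2}$ constraints [1], and so does the sum-of-squares method [20].

**Lemma 11** (A learner detects a rare peak). *Suppose a source of independent examples is of one of two kinds.*

(i) *It satisfies a tube model. Its input law is at least $\lambda/2$ for a law $\lambda$ that we can sample, and $\lambda(f>C\varepsilon)\ge\pi$.*

(ii) *Its response is symmetric and independent of the input.*

*Then a number of runs of a $(C,\pi/100)$-learner that depends only on $\pi$ identifies the kind with probability* 0.95.

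**Proof.** One trial draws $\mathbf x\sim\lambda$ and runs the learner $J$ times on fresh examples. In run $i$ all responses are multiplied by a uniform random sign $\sigma_i$. The trial *passes* if $\sigma_ig_i(\mathbf x)>0$ in at least $0.55J$ runs.

In case (ii) the signs are independent of the predictions. A trial therefore passes with probability at most $\exp(-J/200)$.

In case (i), let $p_{\mathbf x}$ be the probability that one run gives $\sigma g(\mathbf x)>0$. Conditionally on $f(\mathbf x)>C\varepsilon$, its mean is at least $\frac23\cdot\frac{49}{50}>0.65$. Hence $p_{\mathbf x}\ge0.6$ with conditional probability at least $1/8$. For $J\ge200$, a trial passes with probability at least $\pi/16$.

Perform $\lceil48/\pi\rceil$ trials, with $J$ a large multiple of $\ln(2/\pi)$, and report (i) if any of them passes. □

**Theorem 12** (Hardness for all algorithms). *Fix $C\ge1$ and $\rho$. Suppose a model can be $(C,\eta)$-learned for every $\eta$, with training and prediction time at most $t(\eta)(dR/\varepsilon)^{A}$, for some function $t$ and constant $A$. Then for every fixed $m$ the following problem can be solved in polynomial time from $n^{O(\sqrt m)}$ constraints:*

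(a) *random $m$-SAT, if the model is* (H) *and $C<2$;*

(b) *noisy $m$-XOR, if the model is* (S) *or* (M).

*The constant in the exponent depends only on $A$ and $C$.*

**Proof.** Encode a tuple of literals by the sum of their signed unit vectors in $\mathbb R^n$. Under a fixed assignment, the number of true literals is an affine function of this vector. A polynomial of degree $O(\sqrt m)$ in boundedly many such counts is thus linear in tensor features, with $d$ and $R$ of size $n^{O(\sqrt m)}$.

(a) Put $\varepsilon=1$ and $\beta=C/2$. As in [22], let

$$
P(i)=T_e\bigl(1-2(i-1)/m\bigr)\big/T_e(1+2/m),
$$

with $e=O(\sqrt m)$ large enough that $P(i)^2\le1-\beta$ for $1\le i\le m$. Note that $P(0)=1$.

With equal probabilities, the source returns a fresh random clause with response $\beta$, or a uniformly chosen clause of the formula with response $-\beta$. Suppose an assignment satisfies the formula, and let $i$ count the true literals of a clause. The source is then a hard tube about $f=\beta-1+2P(i)^2$. A fraction $2^{-m}$ of all clauses have $f=1+\beta>C$, so the source is of kind (i).

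Suppose instead that the formula is random. Lemma 11 uses $M=n^{O(\sqrt m)}$ examples in total. If the formula has $100M^2$ clauses, no clause is drawn twice except with probability 0.01. Outside this event the source can be coupled to one of kind (ii).

(b) Put $\varepsilon=1/(2C)$ and $n_0=\lceil4m^2/\varepsilon\rceil$. Form a *block* by padding a constraint with random literals to length $n_0$ and shuffling it. In the planted case, let $\mathbf z$ be the values of the literals of a block. Given the block, its sign has mean $H(\mathbf z)/2$, where $H$ is the average of all products of $m$ distinct coordinates. Comparing sampling with and without replacement gives

$$
|H(\mathbf z)-\bar z^{\,m}|\le m^2/n_0\le\varepsilon/4 .
$$

By [25, Theorem 3.3], some polynomial $P$ of degree at most $\lceil\sqrt{2m\ln(8/\varepsilon)}\rceil$ is within $\varepsilon/4$ of $v^m$ on $[-1,1]$.

An input consists of $j$ blocks, and its response is twice the average of their signs. Let $f$ be the average of $P(\bar z)$ over the blocks. Then $|\mathbb E[y\mid\mathbf x]-f|\le\varepsilon/2$, so (M) holds. By Hoeffding's inequality, (S) also holds once $2\exp(-j\varepsilon^2/32)\le\rho$.

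With probability $2^{-jn_0}$ all literals are true, and then $f\ge1-\varepsilon/4>C\varepsilon$. The planted source is therefore of kind (i), and the source with uniform signs is of kind (ii). Apply Lemma 11. □

## 8. Two consequences

Suppose that in each round, independently of the input and the past, the response is $f(\mathbf x_t)$ plus $N(0,\sigma^2)$ noise with probability $1-\rho$, and is arbitrary otherwise. Let $\mathcal N$ be the standard normal distribution function, and put

$$
\varepsilon_\rho=\sigma\,\mathcal N^{-1}\!\left(\frac1{2(1-\rho)}\right).
$$

This is Huber's minimax bias [16], and it is of order $\rho\sigma$ for small $\rho$. No method can guarantee a smaller error even at a single input, because the centers $\pm\varepsilon_\rho$ can produce the same contaminated law. The polynomial-time bound of [8] is of order $\rho\sigma\sqrt{\log(1/\rho)}$, and covers the wider class of subgaussian noise.

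**Corollary 13** (Minimax bias for arbitrary inputs). *Let $0<\rho\le0.499$ and $0<\alpha\le1$. For some $k=O(\alpha^{-1/2}\ln(2/\alpha))$ and all $\ell\ge(2+R/\varepsilon_\rho)^{O(k)}/\rho^2$, Algorithm* 1 *achieves*

$$
\frac1\ell\sum_t\mathbb E\bigl(g_t-f(\mathbf x_t)\bigr)^2\le(1+\alpha)^2\varepsilon_\rho^2
$$

*for any kernel and adaptively chosen inputs.*

**Proof.** Use $\psi=\operatorname{sgn}$, $r_0=\varepsilon_\rho$ and $\Lambda=1+\alpha/3$, and replace $R$ by $R+2\varepsilon_\rho$. At an interior trial value, $\mu$ is within $\rho$ of $(1-\rho)(2\mathcal N(u/\sigma)-1)$. This expression equals $\rho$ at $u=r_0$. At an endpoint we have $|u|>r_1$, and clipping can only increase $\mu\operatorname{sgn}u$. Hence (2) holds with

$$
a=2\rho,\qquad b=2(1-\rho)\bigl(\mathcal N(r_1/\sigma)-\mathcal N(r_0/\sigma)\bigr).
$$

Since $\rho\le r_0/\sigma\le3$, we have $b=\Omega(\alpha\rho)$. Choose an odd $k\ge3$ with $2a/(b\Lambda_k)\le\alpha/3$. Theorem 6 bounds the mean squared error by $r_1^2(1+\alpha/3)\le(1+\alpha)^2\varepsilon_\rho^2$. □

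The second consequence concerns covariate shift. Suppose the test inputs have density at most $D$ with respect to the training inputs. Misspecification can then be amplified, which is a known obstacle in reinforcement learning [2, 13, 21]. Applying Theorem 2(a) with $\eta=1/(10D)$ gives error at most $C\varepsilon$ on 90% of the test inputs. For $C\ge2$ and large $D$, the exponent of $d$ is $O(\log D/\log C)$.

This exponent is necessary for SQ algorithms. In Lemma 9, take the test law to be the input law conditioned on $f_S>C$. Its density is at most $1/\pi$, and one of the two signs forces an error on half of it. For linear functions, the amplification that [2] removes statistically thus has a quasi-polynomial computational price.

## 9. Discussion

Treating regression as the separation of overestimates from underestimates leads to an optimal algorithm once the separating surface is allowed to curve. A plane recovers the center of a hard tube within $2\varepsilon$, and under the assumption of Section 7 no polynomial-time method does better. To improve on 2, or to obtain any constant in the presence of outliers, one needs a surface whose degree grows like $\log(1/\eta)$. The rate of growth is set by the single number $\Lambda$, which compares the residual at which the labels become reliable with the residual at which they stop misleading.

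Several questions remain. As $C\to1$, our two exponents differ by a factor $\log(1/(C-1))$, and at $C=1$ we have only a lower bound. The tight lower bounds are for statistical queries; for arbitrary algorithms Theorem 12 is conditional and does not give the exact exponent. Finally, our predictors are not linear, and the best trade-off for a learner that must return a plane is not determined here.

## Appendix

This appendix constructs the densities of Section 6. The proof combines the Gilbert–Varshamov argument with the usual relation between dual distance and limited independence.

**Lemma A.1** (Removing a rare set invisibly). *Let $j\ge200$, and let $B'\subseteq\{\pm1\}^j$ have measure at most $2\exp(-j/8)$. There is a density that vanishes on $B'$, lies in $[1/2,4]$ elsewhere, and has zero Fourier coefficients on all nonempty sets of size at most $j/100$.*

**Proof.** Identify the cube with $\mathbb F_2^j$. Let $\mathscr C$ be the span of $t=\lceil j/10\rceil$ independent uniform vectors. Call $\mathscr C$ *good* if $\mathscr C^\perp$ has no nonzero vector of weight at most $j/100$. There are at most $2^{0.081j}$ such vectors, and each lies in $\mathscr C^\perp$ with probability $2^{-t}$. Hence $\mathscr C$ is good with probability at least $3/4$. Define

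$$
h(\mathbf z)=\Pr\bigl(\mathscr C\text{ is good and }(\mathbf z+\mathscr C)\cap B'=\emptyset\bigr).
$$

Clearly $h=0$ on $B'$. Every nontrivial combination of the generators is uniform. So for $\mathbf z\notin B'$, the coset meets $B'$ with probability at most $2^t\cdot2\exp(-j/8)\le1/4$. Thus $1/2\le h\le1$ off $B'$, and $1/4\le\mathbb Eh\le1$.

For a fixed good $\mathscr C$, the indicator that $\mathbf z+\mathscr C$ avoids $B'$ is constant on cosets. Its Fourier transform is therefore supported on $\mathscr C^\perp$. Averaging over $\mathscr C$ shows that $h/\mathbb Eh$ is the required density. □
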